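# Distributionally Robust Off-Dynamics Reinforcement Learning: An Elementary Proof of the Suboptimality Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Xu (2024) bounded the average suboptimality of DR-LSVI-UCB, an online algorithm for $d$-rectangular linear distributionally robust Markov decision processes with total variation uncertainty. We give a short proof of their theorem whose only cited ingredient is Hoeffding's lemma. Each normalized regression error is, up to a small bias, the value of one scalar sum at a point of a box in $\mathbb R^{2d+1}$. Rounding that point to multiples of $1/K$ handles the adaptive design, the estimated value function and the dual variable together. The argument needs no vector-valued concentration inequality, no covering-number lemma and no optimal robust policy. It gives the original inequality for the original algorithm, with the explicit constant $c=7$.

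## 1 INTRODUCTION

In off-dynamics reinforcement learning, a policy is learned in one environment and used in another. Distributionally robust Markov decision processes (DRMDPs) model this mismatch by scoring a policy against the worst transition kernel near the training kernel (Iyengar, 2005; Nilim and El Ghaoui, 2005). Liu and Xu (2024) studied the online problem with linear function approximation. Their main result, Theorem 5.1 of that paper, bounds the average suboptimality of the algorithm DR-LSVI-UCB by a martingale term plus twice the average bonus collected per episode.

Their proof rests on four propositions and eleven lemmas. Much of it addresses one difficulty: the regression targets depend on the data to which they are fitted. To handle this, they bound the regression weights, cover a class of value functions indexed by vectors and matrices, and cover the dual variable. They then apply the self-normalized inequality of Abbasi-Yadkori et al. (2011) and solve an implicit inequality for the bonus constant. This prompts a question:

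*Does the guarantee for DR-LSVI-UCB follow from scalar concentration and a single union bound over a grid?*

We show that it does. **The contributions** of this paper are the following.

- We replace the uniform concentration analysis by one rounding argument. The Gram matrix enters a regression error only through a test vector, and enters the regression target only through a weight vector. We round both vectors and the dual variable at once (Lemma B.2).
- We reduce the robust dynamic programming to one proposition about a fixed policy, proved from the definitions (Proposition 3.3). The existence of an optimal policy and the Bellman optimality equation are not needed.
- We obtain the theorem for every bonus parameter $\beta\ge 7H\sqrt{d\iota}$, where $\iota=\log(3dKH/p)$. This includes the original choice $\beta=c\,dH\sqrt\iota$ for every $c\ge7$ (Theorem 5.1).

## 2 RELATED WORK

**Episodic linear MDPs.** We keep the standard outline of optimism followed by telescoping along the observed trajectory (Azar et al., 2017; Jin et al., 2020). The matrix cover used by Liu and Xu comes from Jin et al. (2020), whose bonus is not linear in the features. The idea that linear optimistic estimates save a factor $\sqrt d$ appears in Zanette et al. (2020).

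**DRMDPs.** Robust dynamic programming and the worst-case distribution in a total variation ball are classical (Iyengar, 2005). Dual formulas of the kind used here appear in Shi et al. (2023) and Lu et al. (2024). The fail-state assumption is from Panaganti et al. (2022). We reprove the facts we need and claim no novelty for them.

**DRMDPs with linear function approximation.** Ma et al. (2022) and Blanchet et al. (2023) studied the $d$-rectangular model offline. In the online setting, Liu, Wang and Xu (2024) obtained sharper rates with a more elaborate variance-weighted algorithm. Gu et al. (2025) carried the weight bound, covering and self-normalization argument over to regularized policies.

The closest later work is Zheng and Lin (2025), on $n$-player robust Markov games. Their Theorem 5.1 has the same form as that of Liu and Xu, for a different algorithm and with larger numerical coefficients. Their bonus parameter has order $\min\{H,1/\rho\}\sqrt{nd}$ up to logarithms, so the sufficiency of a radius of order $\sqrt d$ is not new. Their analysis quotes the robust Bellman equation and strong duality, and uses a covering-number argument for Q-functions parametrized by weights and Gram matrices. Our contribution is the simpler proof.

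**Least squares with adaptive data.** Combining a scalar martingale inequality with a net is a known way to analyze least squares (Russo and Van Roy, 2013; Simchowitz et al., 2018). We borrow this idea and place the test direction on the same grid as the regression target.

## 3 DISTRIBUTIONALLY ROBUST MDP WITH LINEAR STRUCTURE

### 3.1 Preliminaries

Consider a state space $\mathcal S$, an action space $\mathcal A$, a horizon $H$, known rewards $r_h:\mathcal S\times\mathcal A\to[0,1]$ and unknown nominal kernels $P^0_h$. All functions are taken to be measurable, including suprema over actions, and the algorithm's greedy policies are assumed to exist. These conventions are no restriction when $\mathcal A$ is finite. We write
$$
\mu f=\int f\,d\mu,\qquad P_hf(s,a)=\int f\,dP_h(\cdot\mid s,a),\qquad [f]_\alpha=\min\{f,\alpha\}.
$$

For a Markov policy $\pi$, possibly randomized, let $V_h^{\pi,P}(s)$ be the expected reward from step $h$ onward under the kernels $P$. Given an uncertainty set $\mathcal U^\rho$, put
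$$
V_h^{\pi,\rho}=\inf_{P\in\mathcal U^\rho}V_h^{\pi,P},\qquad V_h^{\star,\rho}=\sup_\pi V_h^{\pi,\rho}.
$$
All value functions vanish at step $H+1$.

In episode $k$, the learner receives a state $s_1^k$, which may depend on the past, and runs a policy $\pi^k$ under $P^0$. Its performance is measured by
$$
\operatorname{AveSubopt}(K)=\frac1K\sum_{k=1}^K\big[V_1^{\star,\rho}(s_1^k)-V_1^{\pi^k,\rho}(s_1^k)\big].
$$

### 3.2 The $d$-Rectangular Model

The assumptions are those of Liu and Xu, except that we do not need their bound on $\|\theta_h\|_2$.

**Assumption 3.1 (Linear MDP).** A known map $\phi$ sends $\mathcal S\times\mathcal A$ into the probability simplex of $\mathbb R^d$. For known vectors $\theta_h$ and unknown probability measures $\mu^0_{h,i}$,
$$
r_h=\langle\phi,\theta_h\rangle,\qquad P_h^0(\cdot\mid s,a)=\sum_{i=1}^d\phi_i(s,a)\,\mu^0_{h,i}.
$$

**Assumption 3.2 (Fail state).** Some state $s_f$ satisfies $r_h(s_f,a)=0$ and $P_h^0(\{s_f\}\mid s_f,a)=1$ for all $h$ and $a$.

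Fix $\rho\ge0$. Let $\mathcal U_{h,i}$ be the set of probability measures $\mu$ with $\sup_E|\mu(E)-\mu^0_{h,i}(E)|\le\rho$. Call a kernel $P_h$ *admissible* if each $P_h(\cdot\mid s,a)$ equals $\sum_i\phi_i(s,a)\mu_i$ for some $\mu_i\in\mathcal U_{h,i}$. The set $\mathcal U^\rho$ consists of all sequences of admissible kernels.

### 3.3 The Robust Bellman Equation in Dual Form

Let $\mathcal V$ be the set of functions $V:\mathcal S\to[0,H]$ with $V(s_f)=0$. For $V\in\mathcal V$, define
$$
\nu_{h,i}(V)=\max_{\alpha\in[0,H]}\big\{\mu^0_{h,i}[V]_\alpha-\rho\alpha\big\},\qquad
\mathcal T_hV=r_h+\langle\phi,\nu_h(V)\rangle .
$$
Since $[V]_\alpha-[W]_\alpha\le(V-W)_+$ for every $\alpha$, and $\phi\ge0$, we have
$$
\mathcal T_hV-\mathcal T_hW\le P_h^0(V-W)_+ . \tag{3.1}
$$
Liu and Xu use this comparison in the case $V\ge W$. In the form (3.1) it also shows that $\mathcal T_h$ is monotone.

Comparing with $\mathcal T_h0=r_h$ gives $r_h\le\mathcal T_hV\le r_h+P_h^0V$. Hence, by Assumption 3.2,
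$$
0\le \mathcal T_hV(s,a)\le (H-h+1)\,\mathbb 1\{s\ne s_f\}\qquad\text{if }V\in\mathcal V\text{ and }V\le H-h. \tag{3.2}
$$

**Proposition 3.3.** *For every policy $\pi$ and step $h$, we have $V_h^{\pi,\rho}\in\mathcal V$ and*
$$
V_h^{\pi,\rho}(s)=\mathbb E_{a\sim\pi_h(\cdot\mid s)}\big[\mathcal T_hV_{h+1}^{\pi,\rho}(s,a)\big].
$$

The proof, including the duality behind it, is in Appendix A.

## 4 ROBUST VALUE ITERATION WITH A LINEAR BONUS

We recall the algorithm of Liu and Xu, with ridge parameter $\lambda=1$ as in their theorem. Write $\phi_h^k=\phi(s_h^k,a_h^k)$, and let $e_i$ be the $i$-th standard basis vector.

**Algorithm 1 (DR-LSVI-UCB).** In episode $k$, set $V_{H+1}^k=0$. For $h=H,\dots,1$, compute
$$
\begin{aligned}
\Lambda_h^k&=I+\sum_{\tau<k}\phi_h^\tau(\phi_h^\tau)^\top,
& u_{h,i}^k&=\sqrt{e_i^\top(\Lambda_h^k)^{-1}e_i},\\
z_h^k(\alpha)&=(\Lambda_h^k)^{-1}\sum_{\tau<k}\phi_h^\tau\,[V_{h+1}^k(s_{h+1}^\tau)]_\alpha,
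& \hat\nu_{h,i}^k&=\max_{\alpha\in[0,H]}\{z_{h,i}^k(\alpha)-\rho\alpha\}.
\end{aligned}
$$
With the bonus $\Gamma_h^k=\beta\langle\phi,u_h^k\rangle$, set
$$
Q_h^k=\min\big\{r_h+\langle\phi,\hat\nu_h^k\rangle+\Gamma_h^k,\ H-h+1\big\}_+\mathbb 1\{s\ne s_f\},
\qquad V_h^k=\max_aQ_h^k(\cdot,a).
$$
Then run the policy $\pi^k$ that is greedy for $Q^k$.

The bonus is linear in $\phi$, so it can be absorbed into the weights. Taking $\alpha=0$ shows that $\hat\nu_{h,i}^k\ge0$. Since $\Lambda_h^k\succeq I$ and $\|\phi\|_2\le1$, we also have $\hat\nu_{h,i}^k\le KH$ and $0<u_{h,i}^k\le1$. Therefore
$$
\begin{gathered}
Q_h^k=\min\big\{r_h+\langle\phi,w_h^k\rangle,\ H-h+1\big\}\,\mathbb 1\{s\ne s_f\},\\
\text{where}\quad w_h^k=\hat\nu_h^k+\beta u_h^k\in[0,KH+\beta]^d .
\end{gathered}\tag{4.1}
$$

## 5 MAIN THEORETICAL RESULTS

**Theorem 5.1.** *Let Assumptions 3.1 and 3.2 hold. Fix $p\in(0,1)$, put $\iota=\log(3dKH/p)$, and run Algorithm 1 with any fixed $\beta\ge7H\sqrt{d\iota}$. With probability at least $1-p$,*
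$$
\operatorname{AveSubopt}(K)\le\sqrt{\frac{2H^3\log(3/p)}{K}}
+\frac{2\beta}{K}\sum_{k=1}^K\sum_{h=1}^H\sum_{i=1}^d\phi_{h,i}^k\sqrt{e_i^\top(\Lambda_h^k)^{-1}e_i}. \tag{5.1}
$$

The choice $\beta=7dH\sqrt\iota$ gives Theorem 5.1 of Liu and Xu (2024). The smallest permitted $\beta$ improves their tabular corollary by a factor $\sqrt{SA}$, consistent with the radius of Zheng and Lin (2025).

**Corollary 5.2.** *Consider a tabular model with $S$ states, $A$ actions and $\phi(s,a)=e_{(s,a)}$, so that $d=SA$. In Theorem 5.1, take $\beta=7H\sqrt{d\iota}$. With probability at least $1-p$,*
$$
\operatorname{AveSubopt}(K)\le30\,SAH^2\sqrt{\iota/K}.
$$

**Remark 5.3.** The table shows what becomes of each part of the original argument.

| Liu and Xu (2024) | This paper |
|---|---|
| Self-normalized inequality for vector martingales (cited) | Scalar Azuma–Hoeffding inequality (proved) |
| Covers of weight vectors, of $d\times d$ matrices and of the dual interval | One coordinatewise rounding |
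| Weight bound through a trace inequality | The bound $0\le\hat\nu_{h,i}^k\le KH$ |
| Implicit inequality for the constant in $\beta$ | Not needed, since the grid does not depend on $\beta$ |
| Robust Bellman equation, strong duality (cited), linearity of robust Q-functions | Proposition 3.3 |
| Existence of an optimal policy, Bellman optimality equation | Not needed |

## 6 CONCLUSION

The suboptimality bound for DR-LSVI-UCB follows from Hoeffding's lemma, one grid and the comparison (3.1). The optimistic outline is the usual one, and a discretization is still required. The simplification is that all dependence on the data in a regression coefficient or target passes through $2d+1$ bounded numbers, which can be rounded together.

## A PROOF OF THE ROBUST BELLMAN EQUATION

*Proof of Proposition 3.3.* Fix $V\in\mathcal V$ and abbreviate $\mu^0=\mu^0_{h,i}$. For $\mu\in\mathcal U_{h,i}$ and $\alpha\in[0,H]$, the function $[V]_\alpha$ takes values in $[0,\alpha]$, so
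$$
\mu V\ge\mu[V]_\alpha\ge\mu^0[V]_\alpha-\rho\alpha .
$$

Some pair $(\mu,\alpha)$ gives equality. If $\rho\ge1$, take $(\delta_{s_f},0)$. Otherwise choose a quantile $\alpha\in[0,H]$ with $\mu^0(V>\alpha)\le\rho\le\mu^0(V\ge\alpha)$. Let $m$ be the measure of mass $\rho$ consisting of all of $\mu^0$ on $\{V>\alpha\}$ and a suitable fraction of $\mu^0$ on $\{V=\alpha\}$. Then $\mu=\mu^0-m+\rho\delta_{s_f}$ belongs to $\mathcal U_{h,i}$, and
$$
\mu V=(\mu^0-m)[V]_\alpha=\mu^0[V]_\alpha-\rho\alpha .
$$

Thus $\min_{\mu\in\mathcal U_{h,i}}\mu V=\nu_{h,i}(V)$. Averaging with the weights $\phi_i$ shows that $r_h+P_hV\ge\mathcal T_hV$ for every admissible $P_h$. The kernel built from the $d$ minimizers gives equality at every $(s,a)$.

Now define $W_{H+1}=0$ and $W_h(s)=\mathbb E_{a\sim\pi_h(\cdot\mid s)}[\mathcal T_hW_{h+1}(s,a)]$. By (3.2) and induction, $W_h\in\mathcal V$ and $W_h\le H-h+1$. Backward induction gives $V_h^{\pi,P}\ge W_h$ for all $P\in\mathcal U^\rho$, with equality when each $P_h$ is the minimizing kernel for $W_{h+1}$. Hence $V_h^{\pi,\rho}=W_h$. ∎

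## B PROOF OF THE MAIN RESULTS

### B.1 Proof of Theorem 5.1

We use two lemmas, both proved in Appendix C. The first is a standard form of the Azuma–Hoeffding inequality.

**Lemma B.1.** *Let $(\mathcal F_t)$ be a filtration. Let $Y_t\in[0,H]$ be $\mathcal F_t$-measurable and $b_t\in[-1,1]$ be $\mathcal F_{t-1}$-measurable. Put $M=\sum_{t=1}^nb_t(Y_t-\mathbb E[Y_t\mid\mathcal F_{t-1}])$. For all $y,v>0$,*
$$
\mathbb P\Big(|M|\ge y\ \text{ and }\ \sum_{t=1}^nb_t^2\le v\Big)\le2\exp\Big(-\frac{2y^2}{vH^2}\Big).
$$

**Lemma B.2.** *Suppose $0<\beta\le K$. With probability at least $1-p/3$, for all $k,h,i$,*
$$
\big|\hat\nu_{h,i}^k-\nu_{h,i}(V_{h+1}^k)\big|\le7H\sqrt{d\iota}\;u_{h,i}^k .
$$

*Proof of Theorem 5.1.* Since $\Lambda_h^1=I$, the first episode contributes $2\beta H/K$ to the right side of (5.1). The left side is at most $H$, so we may assume $\beta\le K$.

On the event of Lemma B.2, we have coordinatewise
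$$
\nu_h(V_{h+1}^k)\le w_h^k\le\nu_h(V_{h+1}^k)+2\beta u_h^k .
$$
Take inner products with $\phi$ and add $r_h$. By (3.2), the truncations in (4.1) preserve the lower bound, so
$$
\mathcal T_hV_{h+1}^k\le Q_h^k\le\mathcal T_hV_{h+1}^k+2\Gamma_h^k. \tag{B.1}
$$

*Optimism.* Fix any policy $\pi$. If $V_{h+1}^{\pi,\rho}\le V_{h+1}^k$, then monotonicity and (B.1) give $\mathcal T_hV_{h+1}^{\pi,\rho}\le Q_h^k$. Proposition 3.3 then gives $V_h^{\pi,\rho}\le V_h^k$. Induction and a supremum over $\pi$ yield $V_1^{\star,\rho}\le V_1^k$.

*Telescoping.* Put $D_h^k=(V_h^k-V_h^{\pi^k,\rho})_+$. The action $a_h^k$ is greedy, so Proposition 3.3, (B.1) and (3.1) give
$$
D_h^k(s_h^k)=\big(Q_h^k-\mathcal T_hV_{h+1}^{\pi^k,\rho}\big)_+(s_h^k,a_h^k)
\le\big(2\Gamma_h^k+P_h^0D_{h+1}^k\big)(s_h^k,a_h^k).
$$
Sum over $h$ and $k$, using optimism and $D_{H+1}^k=0$:
$$
\begin{aligned}
K\cdot\operatorname{AveSubopt}(K)&\le\sum_kD_1^k(s_1^k)\\
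&\le2\sum_{k,h}\Gamma_h^k(s_h^k,a_h^k)
+\sum_{k,h}\big[P_h^0D_{h+1}^k(s_h^k,a_h^k)-D_{h+1}^k(s_{h+1}^k)\big].
\end{aligned}
$$

Whether or not the event of Lemma B.2 occurs, $D_{h+1}^k$ takes values in $[0,H]$ and is determined before episode $k$. So Lemma B.1 applies to the last sum, taken in chronological order, with $b_t=-1$ and $v=KH$. That sum exceeds $\sqrt{2KH^3\log(3/p)}$ with probability at most $2(p/3)^4\le p/3$. A union bound and division by $K$ give (5.1). ∎

### B.2 Proof of Corollary 5.2

Fix $h$, and let $n_i$ be the total number of visits to the $i$-th state-action pair at step $h$. The matrices $\Lambda_h^k$ are diagonal, and the $j$-th visit to a pair contributes $j^{-1/2}$ to the triple sum in (5.1). Step $h$ therefore contributes at most $2\sum_i\sqrt{n_i}\le2\sqrt{dK}$. The right side of (5.1) is thus at most
$$
\sqrt{2H^3\iota/K}+28\,dH^2\sqrt{\iota/K}\le30\,dH^2\sqrt{\iota/K}.\qquad∎
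$$

## C PROOF OF TECHNICAL LEMMAS

### C.1 Proof of Lemma B.1

Hoeffding's lemma (Hoeffding, 1963) states that $\mathbb Ee^{\eta(Y-\mathbb EY)}\le e^{\eta^2H^2/8}$ for every random variable $Y\in[0,H]$ and every $\eta\in\mathbb R$. Applying it conditionally at times $n,\dots,1$ gives
$$
\mathbb E\exp\Big(\eta M-\frac{\eta^2H^2}{8}\sum_tb_t^2\Big)\le1 .
$$
On the event in the lemma, the exponent is at least $2y^2/(vH^2)$ for one of the two values $\eta=\pm4y/(vH^2)$. Apply Markov's inequality to each. ∎

### C.2 Proof of Lemma B.2

The error is zero when $h=H$. For given $k$ and $h<H$, abbreviate $\Lambda=\Lambda_h^k$ and $\phi_\tau=\phi_h^\tau$, and write $\boldsymbol\mu f=(\mu^0_{h,i}f)_{i=1}^d$. For a point $\xi=(x,w,\gamma)$ of the box
$$
B=[-1,1]^d\times[0,2KH]^d\times[0,H],
$$
define
$$
\begin{aligned}
f_\xi(s)&=\min\Big\{\sup_a\big[r_{h+1}(s,a)+\langle\phi(s,a),w\rangle\big],\ \gamma\Big\}\,\mathbb 1\{s\ne s_f\},\\
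M(\xi)&=\sum_{\tau<k}\langle x,\phi_\tau\rangle\big(f_\xi(s_{h+1}^\tau)-\langle\phi_\tau,\boldsymbol\mu f_\xi\rangle\big),\\
N(\xi)&=\Big(\sum_{\tau<k}\langle x,\phi_\tau\rangle^2\Big)^{1/2}.
\end{aligned}
$$

*Step 1: a union bound.* Let $G$ be the set of points of $B$ whose coordinates are multiples of $1/K$. Each coordinate takes at most $2K^2H+1\le e^{2\iota}$ values, so $|G|\le e^{(4d+2)\iota}$.

For fixed $\xi$, the function $f_\xi$ is deterministic and takes values in $[0,H]$. Given the history up to and including $a_h^\tau$, the mean of $f_\xi(s_{h+1}^\tau)$ is $\langle\phi_\tau,\boldsymbol\mu f_\xi\rangle$. Lemma B.1 with $b_\tau=\langle x,\phi_\tau\rangle$ and $v=4$ gives
$$
\mathbb P\big(|M(\xi)|\ge4H\sqrt{d\iota}\ \text{ and }\ N(\xi)\le2\big)\le2e^{-8d\iota}.
$$
The probability that this happens for some $k$, $h$ and $\xi\in G$ is at most $2KHe^{-2\iota}\le p/3$. Assume from now on that it does not happen. The rest of the proof is deterministic.

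*Step 2: rounding.* Let $\xi\in B$ satisfy $N(\xi)\le1$. Round its coordinates down to obtain $\tilde\xi=(\tilde x,\tilde w,\tilde\gamma)\in G$. Since the features lie in the simplex,
$$
|\langle x-\tilde x,\phi_\tau\rangle|\le1/K,\qquad 0\le f_\xi-f_{\tilde\xi}\le1/K .
$$
In particular, $N(\tilde\xi)\le1+K^{-1/2}\le2$. Each summand of $M$ is a product of two factors, bounded in absolute value by $1$ and $H$, and rounding moves each factor by at most $1/K$. There are fewer than $K$ summands, so
$$
|M(\xi)|\le|M(\tilde\xi)|+H+1\le4H\sqrt{d\iota}+2H. \tag{C.1}
$$

*Step 3: choosing the point.* Given $i$ and $\alpha\in[0,H]$, take
$$
x=\Lambda^{-1}e_i/u_{h,i}^k,\qquad w=w_{h+1}^k,\qquad\gamma=\min\{\alpha,H-h\}.
$$
Then $\|x\|_2^2+N(\xi)^2=x^\top\Lambda x=1$. Together with (4.1) and $\beta\le K$, this shows that $\xi\in B$, $N(\xi)\le1$ and $f_\xi=[V_{h+1}^k]_\alpha$. The definitions of $z_h^k$ and $\Lambda$ give
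$$
\frac{z_{h,i}^k(\alpha)-\mu^0_{h,i}[V_{h+1}^k]_\alpha}{u_{h,i}^k}
=x^\top\Lambda\big(z_h^k(\alpha)-\boldsymbol\mu f_\xi\big)
=M(\xi)-\langle x,\boldsymbol\mu f_\xi\rangle .
$$
By (C.1), the Cauchy–Schwarz inequality and $\iota\ge1$, the absolute value of this expression is at most
$$
4H\sqrt{d\iota}+2H+H\sqrt d\le7H\sqrt{d\iota}.
$$
Thus the two functions of $\alpha$ whose maxima define $\hat\nu_{h,i}^k$ and $\nu_{h,i}(V_{h+1}^k)$ differ by at most $7H\sqrt{d\iota}\,u_{h,i}^k$ on all of $[0,H]$. Their maxima differ by at most the same amount. ∎
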